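\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Eps}{\mathcal{E}}
\newcommand{\KL}{\mathcal{K}}
\newcommand{\Kb}{\overline{\mathcal{K}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\EH}{\mathbb{E}_{\mathcal{H}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Mh}{\widehat{M}_\lambda}

\newtheorem{thm}{Theorem}
\newtheorem{dfn}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{coro}{Corollary}
\newtheorem{rmk}{Remark}
\newtheorem{cond}{Condition}
\renewcommand{\thecond}{C\arabic{cond}}
\allowdisplaybreaks

\title{A Moment Threshold for Quasi-Bayesian\\ Non-Negative Matrix Factorization}
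\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Alquier and Guedj proved an oracle inequality for quasi-Bayesian non-negative matrix factorization under a condition that forces the noise to be sub-Gaussian. We determine how many moments of the noise their estimator really needs, for square matrices and a fixed temperature. The answer depends on the prior. If the prior on the entries of the factors has tails $\exp(-x^a)$ with $0<a\le2$, the number is exactly $2+4/a$: four for the truncated Gaussian prior, six for the exponential prior. Below this threshold the risk can grow by a power of the dimension. With a polynomially decaying prior, the one favored by the sub-Gaussian theory, the estimator is inconsistent even for Poisson data.
\end{abstract}

\section{Introduction}

In non-negative matrix factorization (NMF), a large matrix $M$ is approximated by a product $UV^\top$ of two matrices with non-negative entries and $K$ columns \citep{LS}. Bayesian versions of the method usually give exponential, gamma or truncated Gaussian priors to these entries \citep[see for example][]{Cem,SWH}. \citet{AG} combine such priors with a random scale for each column and a Gaussian quasi-likelihood. For an $m\times m$ matrix with $r$ bounded non-negative components, they bound the risk of the quasi-posterior mean by a multiple of $rm\log m$, with no knowledge of $r$. Their bound improves as the tails of the prior get heavier. Similar benefits of heavy tails are known in sparse regression \citep{DT} and in nonparametrics \citep{ACE}.
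\medskip

A quasi-likelihood is meant to be used when the law of the noise is unknown. However, the noise condition of \citet{AG} implies sub-Gaussian tails, and it excludes counts, a standard input of NMF. General results on exponential weights do not fill this gap. \citet{DT} consider symmetric noise with finitely many moments, with slower rates \citep[see also the correction in][]{D20}. \citet{D22} covers Laplace noise, at a temperature that grows with the diameter of the support of the prior. Here that diameter is infinite.
\medskip

We ask which noise the estimator tolerates, and whether this depends on the prior. For a prior with tails $\exp(-x^a)$ we find a critical noise amplitude, $m^{a/4}$. Under a mild moment condition, the entries of the noise below this level do not affect the order of the risk, and those above it add at most a multiple of their squared norm. The rate $rm\log m$ therefore holds under $2+4/a$ moments. A matching lower bound shows that no smaller number is enough. For polynomially decaying priors, every i.i.d.\ noise whose right tail is not sub-Gaussian makes the estimator inconsistent. So heavy tails in the prior are paid for by a loss of robustness to the noise.
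\medskip

Two related phenomena are known. \citet{HW} show that the number of moments needed by least squares depends on the entropy of the model, and \citet{GvO} show that a misspecified Gaussian likelihood can make Bayesian regression inconsistent. In our setting the model and the loss do not change, and the threshold moves with the prior alone.
\medskip

Section~\ref{s:not} describes the model, the prior and the estimator. The oracle inequality is stated in Section~\ref{s:oracle} and the lower bounds in Section~\ref{s:lower}. All proofs are in Section~\ref{s:proofs}.

\section{Notation}\label{s:not}

We write $\langle A,B\rangle=\mathrm{Tr}(AB^\top)$, and $\|\cdot\|_F$, $\|\cdot\|_\op$, $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. The sum of the $k$ largest singular values is the norm $\|\cdot\|_{(k)}$. Vectors carry the Euclidean norm, $\one$ is a vector of ones, and $P^\perp=I-P$ for an orthogonal projection $P$. The Kullback-Leibler divergence is $\KL(\cdot,\cdot)$ and the mutual information is $I(\cdot\,;\cdot)$. A variable $g$ is $v$-sub-Gaussian if $\E e^{ug}\le e^{vu^2/2}$ for all real $u$.

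\subsection{Model}

Let $m\ge3$. We observe the $m\times m$ matrix
$$Y=M+\Eps,$$
where $M$ is deterministic and $\Eps=(\varepsilon_{ij})$ is a noise matrix.

\begin{cond}\label{c:noise}
The $\varepsilon_{ij}$ are independent and centered, and $\E|\varepsilon_{ij}|^p\le\sigma^p$ for some $p>2$ and $\sigma>0$.
\end{cond}

The entries may be discrete, skewed and differently distributed. For instance, if the $Y_{ij}$ are independent Poisson variables with bounded means $M_{ij}$, then \ref{c:noise} holds for every $p$.

\subsection{Prior}

We use the prior $\pi$ of \citet{AG}. Fix $2\le K\le m$ and two densities $f,h$ on $\mathbb R_+$. Draw $\gamma_1,\dots,\gamma_K$ from $h$, and the entries of two $m\times K$ matrices $\Xi=(\xi_{i\ell})$ and $H=(\eta_{j\ell})$ from $f$, all independently. The factors are $U_{i\ell}=\gamma_\ell\xi_{i\ell}$ and $V_{j\ell}=\gamma_\ell\eta_{j\ell}$. With $\theta_\ell=\gamma_\ell^2$ and $\Theta=\mathrm{Diag}(\theta_1,\dots,\theta_K)$, their product is
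$$N:=UV^\top=\Xi\Theta H^\top .$$

\begin{cond}\label{c:f}
There are $a\in(0,2]$ and $b>0$ such that $\int_0^\infty e^{bx^a}f(x)\,{\rm d}x<\infty$.
\end{cond}

Truncated Gaussian densities satisfy \ref{c:f} with $a=2$, and exponential and gamma densities with $a=1$. The next condition serves only for the lower bounds. It holds for gamma densities and for the uniform density on $[0,2]$.

\begin{cond}\label{c:h}
There are $\alpha,\beta>0$ such that $h(x)\ge\alpha x^\beta$ on $(0,2]$.
\end{cond}

\subsection{Quasi-posterior and estimator}

\begin{dfn}
For $\lambda>0$, let $\widehat\rho_\lambda$ be the probability measure whose density with respect to $\pi$ is proportional to $\exp(-\lambda\|Y-N\|_F^2)$, and let $\Mh=\int N\,{\rm d}\widehat\rho_\lambda$.
\end{dfn}

\section{An oracle inequality under moment conditions}\label{s:oracle}

For a matrix $N_0$, define the complexity
$$\mathcal R(N_0)=m\,(1\vee\rk N_0)+\log\frac1{\pi(\|N-N_0\|_F\le\sigma)} .$$
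The energy of the noise above the critical amplitude is
$$\mathcal T=\sum_{i,j}\E\Big[\varepsilon_{ij}^2\,\one_{\{|\varepsilon_{ij}|>\sigma m^{a/4}\}}\Big].$$

\begin{thm}\label{t:main}
Assume \ref{c:noise} and \ref{c:f} with $p>4/a$. There is $c_0>0$, depending only on $f,a,b,p$, such that for $0<\delta\le1$ and $0<\lambda\le c_0\delta/\sigma^2$,
\begin{equation}\label{e:main}
\E\|\Mh-M\|_F^2\le\inf_{N_0}\Big\{(1+\delta)\|N_0-M\|_F^2+\frac{2\mathcal R(N_0)}\lambda\Big\}+\frac{40\,\mathcal T}\delta .
\end{equation}
\end{thm}

The admissible values of $\lambda$ do not depend on $m$, $K$, $h$ or $M$. The data are not truncated: the level $\sigma m^{a/4}$ appears only in the bound. The leading constant is $1+\delta$, whereas \citet{AG} obtain $1$ under their stronger noise condition.

When $p=2+4/a$, Markov's inequality gives $\mathcal T\le\sigma^2m$. Also, Lemma 5.2 of \citet{AG} bounds the prior mass of the event $\{\|U-U^0\|_F\le c,\ \|V-V^0\|_F\le c\}$ from below. For $c=(1\wedge\sigma)/(1+\|U^0\|_F+\|V^0\|_F)$, this event implies $\|N-U^0V^{0\top}\|_F\le\sigma$. We obtain the following rate.

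\begin{coro}\label{cor}
Assume \ref{c:f}, and \ref{c:noise} with $p=2+4/a$. Suppose that the prior satisfies the conditions of \citet{AG}, with a positive minorant $\widetilde f$. Let $M=U^0V^{0\top}$, where $U^0,V^0$ have $r\le K$ columns and entries in $[0,L]$. Then, for $\lambda\le c_0/\sigma^2$,
$$\E\|\Mh-M\|_F^2\le C\,rm\log m,$$
where $C$ depends only on $f,h,L,\sigma,\lambda$.
\end{coro}

This covers the truncated Gaussian prior under four moments and the exponential prior under six, with $h$ a gamma density for instance.

The critical amplitude has an informal explanation. A spare column can reproduce one noise entry of size $t$ by means of one large entry in $\Xi$ and one in $H$. These must be of order $\sqrt m$ to dominate the other entries of the column, which share the same scale. The prior charges about $m^{a/2}$ for this, and the quasi-likelihood rewards it with $\lambda t^2$. Theorem~\ref{t:main} shows that no cooperation between the $K$ columns fits the noise substantially better.

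\begin{rmk}\label{r:det}
For $a=2$ there is also a deterministic statement. For \emph{every} matrix $\Eps$ with $\|\Eps\|_\op\le\sigma\sqrt m$, inequality \eqref{e:main} holds without the expectation and without the last term, with $c_0$ depending only on $f$ and $b$. So a sub-Gaussian prior tolerates dependent and even adversarial noise.
\end{rmk}

\section{Sharpness, and failure of heavy-tailed priors}\label{s:lower}

In this section $M=\one\one^\top$, the $\varepsilon_{ij}$ are i.i.d.\ copies of a centered variable $\varepsilon$, and $K=m$, the choice that uses no information on the rank. The law of $\varepsilon$, the densities $f,h$ and the parameter $\lambda$ are fixed while $m\to\infty$.

\begin{thm}\label{t:lower}
Assume \ref{c:f}, \ref{c:h}, and $f(x)\ge e^{-b'x^a}$ for some $b'$ and all $x\ge1$. Suppose that, as $t\to\infty$,
$$\P(\varepsilon>t)\asymp\P(|\varepsilon|>t)\asymp t^{-s},\qquad 1+\frac4a<s<2+\frac4a .$$
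Put $p=1+4/a$ and $\sigma^p=\E|\varepsilon|^p$. Then, for every $0<\lambda\le c_0/\sigma^2$,
$$\E\|\Mh-M\|_F^2\asymp m^{2-a(s-2)/4}.$$
\end{thm}

This is the order of $\mathcal T$, and the exponent is larger than one. Any prescribed $\lambda$, such as $1/4$, is covered after multiplying $\varepsilon$ by a small constant. Since $s$ can be arbitrarily close to $2+4/a$, \emph{Corollary~\ref{cor} is false for every $p<2+4/a$}.

For example, with Student noise with $5.5$ degrees of freedom and a small fixed $\lambda$, the exponential prior has risk of order $m^{9/8}$. On the same data the truncated Gaussian prior has risk $O(m\log m)$.

We turn to the prior $f(x)\propto(1+x)^{-\zeta}$, for which the bound of \citet{AG} is best.

\begin{thm}\label{t:heavy}
Assume \ref{c:h}. Suppose that $f$ has a finite second moment and that $f(x)\ge c(1+x)^{-\zeta}$ for some $c,\zeta>0$ and all $x\ge1$. Suppose that $\E\varepsilon^2<\infty$ and
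\begin{equation}\label{e:notsg}
\liminf_{t\to\infty}\frac1{t^2}\log\frac1{\P(\varepsilon>t)}=0 .
\end{equation}
Then, for every $\lambda>0$,
$$\liminf_{m\to\infty}\frac1{m^2}\,\E\|\Mh-M\|_F^2>0 .$$
\end{thm}

Condition \eqref{e:notsg} says exactly that the right tail of the noise is not sub-Gaussian. It holds when the $Y_{ij}$ are Poisson with mean one. The risk then has the same order as that of the raw data $Y$. It also holds for Laplace noise, so the bounded diameter in Corollary 5 of \citet{D22} cannot simply be dropped. Both lower bounds concern a fixed $\lambda$; we do not claim them for sequences $\lambda\to0$.

\section{Proofs}\label{s:proofs}

Up to Section~\ref{ss:concl}, $c$ and $C$ are positive constants that depend only on $f,a,b,p$ and may change from line to line.

\subsection{PAC-Bayesian tools}

We use the Donsker-Varadhan formula \citep[see][]{Cat} in two ways. First, for each value of $\Eps$, the measure $\widehat\rho_\lambda$ maximizes the gain
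\begin{equation}\label{e:gain}
\mathcal G(\rho)=\int\big[2\langle\Eps,N-M\rangle-\|N-M\|_F^2\big]{\rm d}\rho-\frac{\KL(\rho,\pi)}\lambda .
\end{equation}
Second, we have the standard change of measure inequalities.

\begin{lemma}\label{l:dv}
Let $\KL(\P,\P_0)\le d$.
\begin{enumerate}
\item[(i)] If $\varphi_1,\varphi_2\ge0$ and $\E_0e^{\varphi_1-\varphi_2}\le1$, then $\E\varphi_1\le d+\E\varphi_2$.
\item[(ii)] Suppose that under $\P_0$, given a $\sigma$-field for which $A$ is measurable, the entries of $G$ are independent and $v$-sub-Gaussian. Then $|\E\langle G,A\rangle|\le(2vd\,\E\|A\|_F^2)^{1/2}$.
\end{enumerate}
\end{lemma}

For (ii), apply the formula to $u\langle G,A\rangle-vu^2\|A\|_F^2/2$ and optimize in $u$. When $\P_0$ is the product of the marginals of $\P$, this is the mutual information bound of \citet{RZ} and \citet{XR}.
\medskip

Fix $N_0$ and put $r=1\vee\rk N_0$. Let $\rho$ be any distribution of $(\Xi,H,\Theta)$, possibly depending on $\Eps$. We write $\E$ for the expectation when the parameters are drawn from $\rho$ given $\Eps$, and $\E_0$ when they are drawn from $\pi$ independently of $\Eps$. Set
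$$\Kb=\E\,\KL(\rho,\pi),\qquad \D=\E\|N-N_0\|_F^2,\qquad \B=\Kb+rm,$$
and assume that these are finite. The divergence between the two joint laws is $\Kb$.

For sub-Gaussian noise, Lemma~\ref{l:dv} bounds $\E\langle\Eps,N-N_0\rangle$ by a multiple of $\sqrt{\D\B}$. We shall prove such a bound for the noise truncated at $\sigma m^{a/4}$. Sections~\ref{ss:small} and~\ref{ss:channel} give two properties of the prior. Section~\ref{ss:dec} uses them to split $N-N_0$ into a part of small nuclear norm and a part that carries little information on $\Eps$. Section~\ref{ss:noise} applies this splitting to each dyadic layer of the noise.

\subsection{A small ball bound}\label{ss:small}

For a matrix $A$ with singular values $s_i(A)$, let
$$\nu(A)=\sum_i\big(1\wedge s_i(A)^2\big)=\min_R\big\{\rk R+\|A-R\|_F^2\big\}.$$
Multiplying $A$ by a contraction does not increase $\nu(A)$.

\begin{lemma}\label{l:small}
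Whatever the law of $\Theta$ under $\pi$,
$$\E\,\nu(\Xi\Theta)+\E\,\nu(H\Theta)+\E\sum_\ell(1\wedge m\theta_\ell^2)\le C\,\frac{\Kb+\D}m .$$
\end{lemma}

\begin{proof}
We start with a Fourier comparison with a lazy variable, a device familiar from \citet{KKS}. The characteristic function $\phi$ of $f$ satisfies $1-|\phi(u)|\ge c(1\wedge u^2)$, by non-degeneracy near zero, and by continuity and the Riemann-Lebesgue lemma elsewhere. Hence, for a small $q>0$,
$$|\phi(u)|\le\psi(u):=1-q+q\,\frac{\sin u}u\le e^{-c(1\wedge u^2)} .$$
Here $\psi$ is the characteristic function of a law on $[-1,1]$. Let $\xi$ and $\omega$ be vectors with i.i.d.\ entries drawn from $f$ and from this law, and let $g$ be a standard Gaussian vector. For a fixed matrix $A$ with columns $a_\ell$ and a fixed vector $y$,
\begin{equation}\label{e:comp}
\E_0e^{-\|A\xi-y\|^2/2}=\E_0e^{{\rm i}\langle g,A\xi-y\rangle}\le\E_0\prod_\ell\psi(\langle g,a_\ell\rangle)=\E_0e^{-\|A\omega\|^2/2}.
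\end{equation}
We claim that, for some $c_1\in(0,1]$,
\begin{equation}\label{e:bl}
\E_0e^{-\|A\omega\|^2/2}\le e^{-c_1\nu(A)} .
\end{equation}
Capping the singular values of $A$ at one increases the left side, so assume $\|A\|_\op\le1$. Write $a_\ell=\sqrt{w_\ell}\,u_\ell$ with $\|u_\ell\|=1$. Then $w_\ell\le1$, and $\psi(\langle g,a_\ell\rangle)\le\Phi(\langle g,u_\ell\rangle)^{w_\ell}$ with $\Phi(u)=e^{-c(1\wedge u^2)}$. The geometric Brascamp-Lieb inequality \citep{Ball}, in Gaussian form, states that
$$\E_0\prod_\ell\Phi(\langle g,u_\ell\rangle)^{w_\ell}\le\big(\E_0\Phi(g_1)\big)^{\sum_\ell w_\ell}\quad\text{whenever}\quad\sum_\ell w_\ell u_\ell u_\ell^\top\preceq I .$$
Since $\sum_\ell w_\ell=\nu(A)$, this proves \eqref{e:bl}.

Given $\Xi$ and $\Theta$, the columns of $N$ are independent. So \eqref{e:comp} and \eqref{e:bl} give
$$\E_0\big[e^{-\|N-N_0\|_F^2/2}\,\big|\,\Xi,\Theta\big]\le e^{-c_1m\nu(\Xi\Theta)}.$$
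Lemma~\ref{l:dv}(i) now bounds the first term in the statement. The second is symmetric.

For the third, fix $\Theta$ and let $\Omega$ be an $m\times K$ matrix with independent columns $\omega_\ell$ distributed as $\omega$. Apply \eqref{e:comp} to the rows of $N$, and then the preceding argument to the columns:
\begin{equation}\label{e:omega}
\E_0e^{-\|N-N_0\|_F^2/2}\le\E_0e^{-\|\Omega\Theta H^\top\|_F^2/2}\le\E_0e^{-c_1m\nu(\Omega\Theta)}.
\end{equation}
Order the columns so that $\vartheta_\ell=\theta_\ell\wedge m^{-1/2}$ is non-increasing. Put $a_\ell=\vartheta_\ell\omega_\ell$, so that $\|a_\ell\|\le1$, and $R_\ell=(I+\sum_{j\le\ell}a_ja_j^\top)^{-1}$. Let $\Pi_\ell$ project onto the orthogonal complement of $a_1,\dots,a_{\ell-1}$. Then $\Pi_\ell R_{\ell-1}=\Pi_\ell$, and the Sherman-Morrison formula gives
$$\nu(\Omega\Theta)\ge\mathrm{Tr}(I-R_K)=\sum_\ell\frac{\|R_{\ell-1}a_\ell\|^2}{1+a_\ell^\top R_{\ell-1}a_\ell}\ge\frac12\sum_\ell\vartheta_\ell^2\|\Pi_\ell\omega_\ell\|^2 .$$
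Integrate over $\omega_K,\dots,\omega_1$ in turn, using \eqref{e:bl} with $A=\sqrt{c_1m}\,\vartheta_\ell\Pi_\ell$. The right side of \eqref{e:omega} is at most
$$\exp\Big(-c_1^2\sum_\ell(m-\ell+1)\,m\vartheta_\ell^2\Big)\le\exp\Big(-\frac{c_1^2m}2\sum_\ell(1\wedge m\theta_\ell^2)\Big),$$
by Chebyshev's sum inequality and $K\le m$. Lemma~\ref{l:dv}(i) concludes.
\end{proof}

\subsection{Blurring the large entries of the factors}\label{ss:channel}

Fix $T_0\ge4\vee e^{1/a}$ with $\int_0^{T_0}f\ge1/2$. For $T\ge T_0$, put
$$v=T^{2-a},\qquad\kappa=T^{-a}\log T .$$
Note that $\log\xi\le\kappa\xi^a$ for $\xi\ge T$. For $\xi\sim f$, let $\mu=\E_0[\xi\mid\xi\le T]$ and write
\begin{equation}\label{e:split}
\xi=\mu+x+\bar\xi,\qquad x=(\xi-\mu)\one_{\{\xi>T\}},\qquad\bar\xi=(\xi-\mu)\one_{\{\xi\le T\}}.
\end{equation}
Given $x$, the variable $\bar\xi$ is centered. We have $\bar\xi^2\le\mu^2+\xi^2$ and $\bar\xi^2\le\mu^2+v\xi^a$. Using $e^y\le1+ye^y$ and \ref{c:f}, we get
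\begin{equation}\label{e:sq}
\E_0\big[e^{u\bar\xi^2}\,\big|\,x\big]\le e^{Cu}\qquad\text{for }0\le u\le c/v .
\end{equation}
In particular, $\bar\xi$ is $Cv$-sub-Gaussian given $x$.

Let $z$ be an independent variable with the Student density $w(y)=\frac2\pi(1+y^2)^{-2}$. It has mean zero and variance one. Moreover
\begin{equation}\label{e:shift}
w(y-u)\le(1+|u|)^4w(y),\qquad\text{so that}\quad\KL\big(w(\cdot-u),w\big)\le4\log(1+|u|).
\end{equation}
This logarithmic cost of a shift underlies the sparsity prior of \citet{DT}. We use it to erase information. If $\xi$ has law $\varrho$, let $\varrho^\sharp$ be the law of $x+z/T$. For vectors, apply this operation independently to each coordinate.

\begin{lemma}\label{l:sdpi}
For every $n$ and every law $\varrho$ on $\mathbb R_+^n$,
$$\KL\big(\varrho^\sharp,(f^\sharp)^{\otimes n}\big)\le C\kappa\,\KL(\varrho,f^{\otimes n}).$$
\end{lemma}

\begin{proof}
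Let $n=1$ and $\varrho=(1+u)f$. The convex function $\Psi(y)=|y|\log(1+|y|)$ is comparable to $(1+y)\log(1+y)-y$ on $[-1,\infty)$. Thus $\KL(\varrho,f)\asymp\int\Psi(u)f$.

Let $q$ be the density of $Tx+z$ when $\xi\sim f$, so that $q\ge w/2$. Since $\int uf=0$, the density of $Tx+z$ when $\xi\sim\varrho$ is $(1+g)q$, where
$$g(y)=\int_T^\infty u(\xi)\,k(\xi,y)f(\xi)\,{\rm d}\xi,\qquad k(\xi,y)=\frac{w(y-Tx)-w(y)}{q(y)} .$$
For $\xi>T$ we have $\int|k|q\,{\rm d}y\le2$, and $|k|\le2(1+\xi^2)^4\le\xi^9$ by \eqref{e:shift}. Write $g=g_1+g_2$ by splitting $(T,\infty)$ into the set $S_1$ where $|u(\xi)|\le e^{b\xi^a/2}$ and its complement $S_2$.

Since $u^2\le(1+|u|)\Psi(u)$, the Cauchy-Schwarz inequality and \ref{c:f} give
$$\Psi(g_1)\le g_1^2\le\int\Psi(u)f\cdot\int_T^\infty2e^{b\xi^a/2}\xi^{18}f\le C\kappa\int\Psi(u)f .$$
On $S_2$ we have $u>0$ and $\log(1+\xi^9)\le C\kappa\log(1+u)$. The measure $uf$ has mass at most one on $S_2$, and $\Psi(0)=0$. By Jensen's inequality,
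$$\int\Psi(g_2)q\le\int_{S_2}\Big(\int\Psi(k)q\,{\rm d}y\Big)uf\le2\int_{S_2}\log(1+\xi^9)\,uf\le C\kappa\int\Psi(u)f .$$
As $\Psi(g)\le4\Psi(g_1)+4\Psi(g_2)$, the case $n=1$ follows.

The general case is the usual tensorization of strong data processing inequalities \citep[see][]{Rag}. Expand the left side by the chain rule. By convexity, its $i$-th term can only increase if we condition on the first $i-1$ inputs instead of the first $i-1$ outputs. Apply the case $n=1$ to each term, and use the chain rule again.
\end{proof}

\subsection{A decomposition of the product}\label{ss:dec}

\begin{lemma}\label{l:dec}
Let $T_0\le T\le T_0\sqrt m$. On an extension of the probability space there is a random matrix $F$ such that
$$\E\|F\|_F^2\le C\D,\qquad I(\Eps;F)\le C\kappa\B,\qquad\E\big\|\E[N-N_0-F\mid\Eps]\big\|_*\le C\sqrt{\frac{v\D\B}m}.$$
\end{lemma}

\begin{proof}
Multiplying $\Theta$ (under both $\rho$ and $\pi$), $N_0$ and $F$ by a common positive number changes neither $\B$ nor the statement. We therefore assume that $\D=\B$.

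Apply \eqref{e:split} to each entry:
$$\Xi=\mu\one\one^\top+X+\bar\Xi,\qquad H=\mu\one\one^\top+X'+\bar H .$$
Let $\mathcal L=\{\ell:mv\theta_\ell^2>1\}$, let $\theta_\ell^-=\theta_\ell\one_{\{\ell\notin\mathcal L\}}$, and let $\Theta_-=\mathrm{Diag}(\theta^-_\ell)$.
\medskip

\noindent\emph{Step 1: size estimates.} Since $v\ge1$, Lemma~\ref{l:small} gives
\begin{equation}\label{e:s1}
\E|\mathcal L|\le Cv\B/m,\qquad\E\|\Theta_-\|_F^2\le C\B/m^2 .
\end{equation}
Use \eqref{e:sq} with $u=cm(\theta_\ell^-)^2$ for the entries of column $\ell$, conditionally on $\Theta$. Lemma~\ref{l:dv}(i) yields
\begin{equation}\label{e:s2}
m\,\E\|\bar\Xi\Theta_-\|_F^2\le C\big(\Kb+m^2\,\E\|\Theta_-\|_F^2\big)\le C\B .
\end{equation}
The second formula for $\nu$ shows that $\nu(X\Theta_-)\le1+2\nu(\Xi\Theta)+2\|\bar\Xi\Theta_-\|_F^2$. Let $P$ project onto the left singular vectors of $X\Theta_-$ with singular value larger than one. Then
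\begin{equation}\label{e:s3}
\E\big[\rk P+\|P^\perp X\Theta_-\|_F^2\big]=\E\,\nu(X\Theta_-)\le C\B/m .
\end{equation}
The same holds for the projection $Q$ associated with $X'\Theta_-$. Hence
$$k:=m\wedge\big(|\mathcal L|+r+2+\rk P+\rk Q\big)\quad\text{satisfies}\quad\E k\le Cv\B/m .$$

\noindent\emph{Step 2: the bounded entries have a small nuclear norm on average.} Expanding the product gives $N-N_0=S+L+\Gamma$, where
\begin{align*}
S&=X\Theta_-X'^\top,\\
\Gamma&=(P^\perp X+\bar\Xi)\Theta_-\bar H^\top+\bar\Xi\Theta_-X'^\top Q^\perp,\\
L&=\Xi(\Theta-\Theta_-)H^\top-N_0+\mu\one\one^\top\Theta_-H^\top+\mu(X+\bar\Xi)\Theta_-\one\one^\top\\
&\qquad+PX\Theta_-\bar H^\top+\bar\Xi\Theta_-X'^\top Q .
\end{align*}
Let $\mathcal H$ be generated by $\Eps,\Theta,X,X'$ and the columns of $\Xi,H$ indexed by $\mathcal L$. Write $\EH=\E[\,\cdot\mid\mathcal H]$. The matrices $S,P,Q$ and the first term of $L$ are $\mathcal H$-measurable, so $\rk\EH L\le k$.

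Choose an $\mathcal H$-measurable $O$ with $\|O\|_\op\le1$ and $\langle O,\EH\Gamma\rangle=\|\EH\Gamma\|_*$. Then
$$\E\|\EH\Gamma\|_*=\E\big\langle O^\top(P^\perp X+\bar\Xi)\Theta_-,\bar H\big\rangle+\E\big\langle OQ^\perp X'\Theta_-,\bar\Xi\big\rangle .$$
Only the columns outside $\mathcal L$ contribute. Under $\E_0$, these entries of $\bar H$ are independent and $Cv$-sub-Gaussian given $\mathcal H$ and $\Xi$. The same is true of $\bar\Xi$ given $\mathcal H$. By Lemma~\ref{l:dv}(ii), \eqref{e:s2} and \eqref{e:s3},
\begin{equation}\label{e:nuc}
\E\|\EH\Gamma\|_*\le C\B\sqrt{v/m}.
\end{equation}

\noindent\emph{Step 3: blurring $S$.} Let the entries of two $m\times K$ matrices $Z,Z'$ and the variables $z_1,\dots,z_K$ be i.i.d.\ with density $w$, independent of everything else. Let $\tilde x_\ell$ and $\tilde x'_\ell$ be the columns of $\widetilde X=X+Z/T$ and $\widetilde X'=X'+Z'/T$. Define
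$$y_\ell=\theta_\ell^-\|\tilde x_\ell\|\|\tilde x'_\ell\|+z_\ell,\qquad J_\ell=\frac{\tilde x_\ell\tilde x_\ell'^\top}{\|\tilde x_\ell\|\|\tilde x'_\ell\|},\qquad\widetilde S=\sum_\ell y_\ell J_\ell .$$
Then $\widetilde S=S+L'+W$, where
\begin{align*}
L'&=T^{-1}\big(PX\Theta_-Z'^\top+Z\Theta_-X'^\top Q\big),\\
W&=T^{-1}\big(P^\perp X\Theta_-Z'^\top+Z\Theta_-X'^\top Q^\perp\big)+T^{-2}Z\Theta_-Z'^\top+\sum_\ell z_\ell J_\ell .
\end{align*}
We have $\EH W=0$. By \eqref{e:s1} and \eqref{e:s3},
$$\E\|W\|_F^2\le C\,\E\big[m\|P^\perp X\Theta_-\|_F^2+m\|Q^\perp X'\Theta_-\|_F^2+m^2\|\Theta_-\|_F^2+K\big]\le C\B .$$
So $\Delta:=\EH(N-N_0)+W$ satisfies
\begin{equation}\label{e:delta}
\E[\Delta\mid\Eps]=\E[N-N_0\mid\Eps],\qquad\E\|\Delta\|_F^2\le C\B .
\end{equation}
Moreover $\Delta=\widetilde S+R+\EH\Gamma$ with $R=\EH L-L'$. Since $L'$ has the same form as the last two terms of $L$, we still have $\rk R\le k$.

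The matrices $\widetilde S$ and $R$ may be large and nearly cancel. To handle this, let $\widetilde S_k$ be the singular value decomposition of $\widetilde S$ truncated at rank $k$. It is a best approximation of rank at most $k$ in every unitarily invariant norm \citep{Mir}. As $\widetilde S_k+R$ has rank at most $2k$,
\begin{align*}
\|\widetilde S_k+R\|_*&\le\|\widetilde S+R\|_{(2k)}+\|\widetilde S-\widetilde S_k\|_{(2k)}\\
&\le2\|\widetilde S+R\|_{(2k)}\le2\sqrt{2k}\,\|\Delta\|_F+2\|\EH\Gamma\|_* .
\end{align*}
Put $F_0=\widetilde S-\widetilde S_k$, so that $\Delta-F_0=\widetilde S_k+R+\EH\Gamma$. By the Cauchy-Schwarz inequality, \eqref{e:nuc} and \eqref{e:delta},
$$\E\|\Delta-F_0\|_*\le C\B\sqrt{v/m}.$$
Now $F_0$ is a function of $\Sigma=(\widetilde X,\widetilde X',y,k)$. Define $F=\E[\Delta\mid\Sigma]$. Jensen's inequality gives $\E\|F\|_F^2\le C\B$ and $\E\|\Delta-F\|_*\le2\,\E\|\Delta-F_0\|_*$. Together with \eqref{e:delta}, this proves the first and third claims.
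\medskip

\noindent\emph{Step 4: the information in $\Sigma$.} By data processing and the chain rule,
\begin{equation}\label{e:chain}
I(\Eps;F)\le I(\Eps;\widetilde X,\widetilde X')+I(\Eps;y\mid\widetilde X,\widetilde X')+\log(m+1).
\end{equation}
The last term is at most $C\kappa m$, because $T\le T_0\sqrt m$ and $a\le2$. Mutual information is bounded by the mean divergence of the conditional law from any fixed law. So the first term is at most $C\kappa\Kb$, by Lemma~\ref{l:sdpi}.

For the second term, take $w^{\otimes K}$ as the fixed law. By convexity and \eqref{e:shift}, it is at most $4\sum_\ell\E\log(1+\theta_\ell^-\|\tilde x_\ell\|\|\tilde x'_\ell\|)$. Put $n_\ell^2=1+T^2\sum_iX_{i\ell}^2/m$, and define $n'_\ell$ from $X'$ in the same way. Given $\mathcal H$, the two norms are independent, with means at most $\sqrt m\,n_\ell/T$ and $\sqrt m\,n'_\ell/T$. Thus
$$\EH\log\big(1+\theta_\ell^-\|\tilde x_\ell\|\|\tilde x'_\ell\|\big)\le\frac{m\theta_\ell^-}{T^2}+\log n_\ell+\log n'_\ell .$$
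By \eqref{e:s1}, $T^{-2}\,\E\sum_\ell m\theta_\ell^-\le\kappa(K+m^2\,\E\|\Theta_-\|_F^2)\le C\kappa\B$.

Next, $2\log n_\ell\le\sum_i\chi(\xi_{i\ell})$, where $\chi(\xi)=\log(1+T^2x^2/m)$. This function vanishes for $\xi\le T$. For $\xi>T$ we have $\chi\le\xi^4/m$, $\chi\le5\kappa\xi^a$ and $1/\kappa\le\xi^a$. With $u=b/(10\kappa)$, it follows that
$$\E_0e^{u\chi}\le1+\E_0[u\chi e^{u\chi}]\le1+\frac Cm\,\E_0\big[\xi^{a+4}e^{b\xi^a/2}\big]\le e^{C/m}.$$
Lemma~\ref{l:dv}(i) gives $\E\sum_{i,\ell}\chi(\xi_{i\ell})\le C\kappa(\Kb+K)$. The same holds for $H$. Hence each term of \eqref{e:chain} is at most $C\kappa\B$.
\end{proof}

\subsection{Upper bound for the noise term}\label{ss:noise}

Write $\Eps=\Eps^-+\Eps^+$, where $\Eps^-$ is obtained by centering the variables $\varepsilon_{ij}\one_{\{|\varepsilon_{ij}|\le\sigma m^{a/4}\}}$. Then $\E\|\Eps^+\|_F^2\le\mathcal T$.

\begin{lemma}\label{l:noise}
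Under the assumptions of Theorem~\ref{t:main}, there is $C_1\ge1$, depending only on $f,a,b,p$, such that
$$\big|\E\langle\Eps^-,N-N_0\rangle\big|\le C_1\sigma\sqrt{\D\B}.$$
\end{lemma}

\begin{proof}
Dividing $\Eps$ by $\sigma$, assume $\sigma=1$. The centered version of $\varepsilon_{ij}\one_{\{|\varepsilon_{ij}|\le1\}}$ is $1$-sub-Gaussian and is covered by Lemma~\ref{l:dv}(ii). The rest of $\Eps^-$ is the sum, over $t=2,4,8,\dots$ with $t<2m^{a/4}$, of the matrices $G_t=G_t^0-\E G_t^0$, where
$$(G^0_t)_{ij}=\varepsilon_{ij}\one_{\{t/2<|\varepsilon_{ij}|\le t\wedge m^{a/4}\}} .$$
An entry $g$ of $G_t^0$ is non-zero with probability at most $(2/t)^p$. So $\E g^2\le Ct^{2-p}$, and $\E\exp(g^2\log t/t^2)\le1+t(2/t)^p\le C$. The entries of $G_t$ are therefore $(Ct^2/\log t)$-sub-Gaussian.

Fix $\tau$ with $1/p<\tau<a/4$, and choose the level
$$T=\begin{cases}T_0\min\big(t^{p/2},\sqrt{m/\log m}\big)&\text{if }t\le m^\tau,\\ T_0\sqrt m&\text{if }t>m^\tau.\end{cases}$$
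In both cases $T_0\le T\le T_0\sqrt m$ and $\log T\le C\log t$. We claim that
\begin{equation}\label{e:op}
\P\big(\|G_t\|_\op>Ct\sqrt m/T\big)\le Cm^{-3}.
\end{equation}
For $t\le m^\tau$ we use \citet[Corollary 3.12 and Remark 3.13]{BvH}, applied to the symmetric dilation. If an $m\times m$ matrix has independent centered entries, bounded by $2t$ and with variances at most $s^2$, then its norm exceeds $Cs\sqrt m+u$ with probability at most $2me^{-cu^2/t^2}$. Take $u=Ct\sqrt{\log m}$.

For $t>m^\tau$, a given row or column of $G_t^0$ has at least $d$ non-zero entries with probability at most $(2^pm^{1-p\tau})^d$. Take $d=\lceil4/(p\tau-1)\rceil$. Outside an event of probability $Cm^{-3}$, all absolute row and column sums are at most $dt$, so $\|G_t^0\|_\op\le dt$. Also $\|\E G_t^0\|_\op\le mt(2/t)^p\le2^pt$. This proves \eqref{e:op}.

Take $F$ from Lemma~\ref{l:dec} and let $A=\E[N-N_0-F\mid\Eps]$. Then $\E\|A\|_F^2\le C\D$ and
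$$\E\langle G_t,N-N_0\rangle=\E\langle G_t,F\rangle+\E\langle G_t,A\rangle .$$
Lemma~\ref{l:dv}(ii), with the product of the laws of $\Eps$ and $F$ as reference, gives
$$|\E\langle G_t,F\rangle|\le C\Big(\frac{t^2}{\log t}\,\kappa\B\D\Big)^{1/2}\le CtT^{-a/2}\sqrt{\D\B}.$$
For the other term, use the duality between the operator and nuclear norms outside the event in \eqref{e:op}, and $\|G_t\|_F\le2mt$ on that event:
$$|\E\langle G_t,A\rangle|\le C\,\frac{t\sqrt m}T\sqrt{\frac{v\D\B}m}+Cmt\sqrt{\frac\D{m^3}}\le CtT^{-a/2}\sqrt{\D\B}.$$
It remains to sum over the dyadic values of $t$:
$$\sum_ttT^{-a/2}\le\sum_tt^{1-ap/4}+\sum_{t\le m^\tau}t\Big(\frac{\log m}m\Big)^{a/4}+\sum_{t<2m^{a/4}}t\,m^{-a/4}\le C,$$
because $p>4/a$ and $\tau<a/4$.
\end{proof}

\subsection{Conclusion of the upper bounds}\label{ss:concl}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Take $c_0=1/(32C_1^2)$ and $\rho=\widehat\rho_\lambda$. Fix $N_0$ with $\mathcal R(N_0)<\infty$, and let $\rho_0$ be $\pi$ conditioned on $\|N-N_0\|_F\le\sigma$. The inequality $\mathcal G(\widehat\rho_\lambda)\ge\mathcal G(\rho_0)$ and $\E\|\Eps\|_F^2<\infty$ show that $\Kb$ and $\D$ are finite.

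Put $d=\|N_0-M\|_F$ and $\mathcal Q=\E\|N-M\|_F^2$, so that $\D\le2\mathcal Q+2d^2$. As $\rho_0$ does not depend on $\Eps$, taking expectations in the same inequality gives
\begin{equation}\label{e:basic}
\mathcal Q+\frac\B\lambda\le(d+\sigma)^2+\frac{\mathcal R(N_0)}\lambda+2\,\E\langle\Eps,N-N_0\rangle .
\end{equation}
By Lemma~\ref{l:noise} and $C_1^2\lambda\sigma^2\le\delta/32$,
$$2\,\E\langle\Eps,N-N_0\rangle\le2C_1\sigma\sqrt{\D\B}+2\sqrt{\mathcal T\D}\le\frac\B\lambda+\frac\delta{16}\D+\frac{32\,\mathcal T}\delta .$$
Also $(d+\sigma)^2\le(1+\delta/8)d^2+9\sigma^2/\delta\le(1+\delta/8)d^2+1/\lambda$. Hence
$$\Big(1-\frac\delta8\Big)\mathcal Q\le\Big(1+\frac\delta4\Big)d^2+\frac{\mathcal R(N_0)+1}\lambda+\frac{32\,\mathcal T}\delta .$$
Since $\mathcal R(N_0)\ge m\ge3$ and $\E\|\Mh-M\|_F^2\le\mathcal Q$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Remark~\ref{r:det}]
Let $a=2$ and let $\Eps$ be deterministic. Then \eqref{e:sq} and Steps 1 and 2 of Lemma~\ref{l:dec} are valid with $T=\infty$ and $v=1$, in which case $S=0$. We get
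$$\|\EH L\|_*=\|\EH L\|_{(k)}\le\sqrt k\,\|\EH(N-N_0)\|_F+\|\EH\Gamma\|_* .$$
Therefore $\|\E(N-N_0)\|_*\le C_1\sqrt{\D\B/m}$ for some $C_1\ge1$, and Lemma~\ref{l:noise} holds with $\Eps$ in place of $\Eps^-$. Repeat the preceding proof with $\mathcal T=0$. The right side of \eqref{e:basic} now has the additional term $-2\int\langle\Eps,N-N_0\rangle{\rm d}\rho_0\le2\sigma^2m\le m/(16\lambda)$, which the factor $2$ in \eqref{e:main} absorbs.
\end{proof}

\subsection{Lower bounds}

We construct distributions $\rho$, depending on $\Eps$, with a large gain, and use $\mathcal G(\widehat\rho_\lambda)\ge\mathcal G(\rho)$. Constants may now also depend on $h$ and on the law of $\varepsilon$. Let $\mu_f$ be the mean of $f$.

To \emph{pin} a coordinate at $x$ means to condition its prior law on $[x,x+m^{-20}]$. By \ref{c:h}, pinning $\theta_\ell$ at $x\in[0,1]$ adds at most $C\log m$ to $\KL(\rho,\pi)$. Pinning an entry of $\Xi$ or $H$ at $x\ge1$ adds at most $20\log m-\log\inf_{[x,x+1]}f$.

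In each construction below, the coordinates are independent given $\Eps$, all $\theta_\ell$ are pinned, all pinned values are at most $m^4$, and the other coordinates have bounded second moments. Replacing each pinned coordinate by its value $x$ thus changes $N$ by $O(m^{-10})$ in root mean square Frobenius norm. This changes the expected gains by $o(1)$, so we compute with the exact values.

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Let $e_s=2-a(s-2)/4>1$, so that $\mathcal T\le Cm^{e_s}$. Pin $\theta_1$ and the first columns of $\Xi,H$ at one, and the other $\theta_\ell$ at zero. Markov's inequality then shows that $\mathcal R(M)\le Cm\log m$, and Theorem~\ref{t:main} gives the upper bound.

For the lower bound, let $A,\tau\ge1$ be constants to be chosen, and put
$$t=\tau m^{a/4},\qquad u=A\sqrt m,\qquad q=\P(\varepsilon>t),\qquad k=\lfloor m^2q/2\rfloor .$$
The range of $s$ ensures that $k\to\infty$, $mq\to0$, $kt/m\to0$ and $kt^2\asymp m^{e_s}$.

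The number of entries with $\varepsilon_{ij}>t$ is binomial with mean $m^2q$. The expected number of those sharing a row or a column with another one is at most $2m^3q^2=o(k)$. Select as many such entries $(i_\ell,j_\ell)$, $\ell\le n$, as possible, in distinct rows and distinct columns and with $n\le k$. Then $\P(n=k)\to1$. For large $m$, define $\rho$ as follows.
\begin{itemize}
\item For $\ell\le n$, pin $\theta_\ell$ at $t/u^2$, and pin $\xi_{i_\ell\ell}$ and $\eta_{j_\ell\ell}$ at $\mu_f+u$.
\item Pin $\theta_{n+1}$ at $1-n\mu_f^2t/u^2\in[0,1]$, and column $n+1$ of $\Xi$ and $H$ at one.
\item Pin the remaining $\theta_\ell$ at zero.
\end{itemize}
All other coordinates keep their prior law. Then
$$\KL(\rho,\pi)\le Cku^a+Cm\log m=CA^a\tau^{-2}kt^2+o(kt^2).$$
With $e_i$ the coordinate vectors,
$$\int N\,{\rm d}\rho-M=t\sum_{\ell\le n}e_{i_\ell}e_{j_\ell}^\top+B,\qquad B=\frac{\mu_ft}u\sum_{\ell\le n}\big(e_{i_\ell}\one^\top+\one e_{j_\ell}^\top\big).$$
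We have $\|B\|_F\le2\mu_ft\sqrt k/A$. Each of the first $n$ columns of $\Xi$ or $H$ has total variance at most $Cm$ and mean squared norm at most $Cu^2$. The total variance of $N$ under $\rho$ is therefore at most $Ck(t/u^2)^2mu^2=Ckt^2/A^2$. It follows that
$$\int\|N-M\|_F^2\,{\rm d}\rho\le(1+C/A)\,kt^2 .$$
Furthermore,
$$\E|\langle\Eps,B\rangle|\le\frac{\mu_ft\sqrt k}u\,\E\big(\|\Eps\one\|+\|\Eps^\top\one\|\big)\le Ct\sqrt{km}=o(kt^2).$$
Since $\varepsilon_{i_\ell j_\ell}>t$, we obtain
$$\E\,\mathcal G(\rho)\ge kt^2\Big(1-\frac CA-\frac{CA^a}{\lambda\tau^2}-o(1)\Big)\ge\frac{kt^2}2$$
for large $m$, by choosing first $A$ and then $\tau$ large.

On the other hand, apply Lemma~\ref{l:noise} to $\widehat\rho_\lambda$ with $N_0=M$. As $C_1^2\lambda\sigma^2\le1$,
\begin{align*}
\E\,\mathcal G(\widehat\rho_\lambda)&\le2C_1\sigma\sqrt{\D\B}-\D-\frac\Kb\lambda+2\,\E\langle\Eps^+,\Mh-M\rangle\\
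&\le\frac m\lambda+2\big(\mathcal T\;\E\|\Mh-M\|_F^2\big)^{1/2}.
\end{align*}
Since $kt^2\asymp m^{e_s}$, $e_s>1$ and $\mathcal T\le Cm^{e_s}$, the two estimates give the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:heavy}]
Fix $t\ge2$, independent of $m$, and let $q=\P(\varepsilon>t)$, which is positive by \eqref{e:notsg}. Define $\rho$ as follows. Pin $\theta_m$ and the last columns of $\Xi,H$ at one. For $\ell<m$, pin $\theta_\ell$ at $m^{-4}$ and $\xi_{\ell\ell}$ at $qm^4$, and condition $\eta_{j\ell}$ on $[t/q,t/q+1]$ for every $j$ such that $\varepsilon_{\ell j}>t$. Then
$$N_{ij}-M_{ij}=q\,\eta_{ji}\one_{\{i<m\}},$$
up to a matrix of root mean square Frobenius norm $O(m^{-2})$. This error changes the expected gain by $o(1)$.

Consider an entry with $i<m$. If $\varepsilon_{ij}>t$, then $y=q\eta_{ji}$ lies in $[t,t+1]$, so $2\varepsilon_{ij}y-y^2\ge t^2-1$. The conditioning adds at most $C\log(t/q)$ to the divergence. The event $\varepsilon_{ij}\le t$ contributes at least $-2q\mu_f\E|\varepsilon|-q^2\int x^2f\ge-Cq$ to the expected gain. The pinned coordinates cost $O(m\log m)$ in total. Hence
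$$\E\,\mathcal G(\rho)\ge m(m-1)\,q\Big[t^2-C-\frac C\lambda\log\frac tq\Big]-O(m\log m),$$
where $C$ does not depend on $t$. By \eqref{e:notsg}, we can choose $t$ so that the bracket is positive. Then, for some $c>0$ and all large $m$,
$$cm^2\le\E\,\mathcal G(\widehat\rho_\lambda)\le2\,\E\langle\Eps,\Mh-M\rangle\le2m\big(\E\varepsilon^2\cdot\E\|\Mh-M\|_F^2\big)^{1/2},$$
which proves the theorem.
\end{proof}

\end{document}
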